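\documentclass{article}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\EE{\mathbb{E}}
\def\cX{\mathcal{X}}
\def\cH{\mathcal{H}}
\DeclareMathOperator{\cert}{cert}
\DeclareMathOperator{\dist}{dist}
\newcommand{\abs}[1]{\left\lvert #1 \right\rvert}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}

\title{Universality and the Price of Causality\\ for Lipschitz Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper we determine which operators can be approximated by convolutional networks with a layerwise Lipschitz certificate. With two-sided filters nothing is lost: every translation-equivariant $1$-Lipschitz operator is a limit of networks with certified bound $1$. For approximately local operators, one network serves signals of all sizes. With causal filters this is false. We characterize the limits of causal networks, and prove that a $1$-Lipschitz operator with memory $r$ needs a certified bound of exactly $\sqrt{r+1}$ in the worst case. The lower bound holds at any width and depth, and for every recurrent model certified by a quadratic storage function. We also quantify the benefit of delaying the output, and construct a causal $1$-Lipschitz operator on scalar signals for which no finite bound and no finite delay suffice.
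\end{abstract}

\section{Introduction}

Networks with a guaranteed Lipschitz bound serve as robust classifiers \cite{Brau26}, as denoisers in convergent reconstruction algorithms \cite{HNS21,Ryu19}, and as models of dynamical systems \cite{RWM24}. For a convolutional network the guarantee is usually obtained layer by layer. Each convolution has a Bessel bound, and the product of these bounds controls the squared Lipschitz constant \cite{BSZ17,Szegedy13}. For a given network this certificate can be very loose. What matters for learning is whether it excludes any target: can every $1$-Lipschitz operator of the right symmetry be approximated by some network whose certified bound is $1$?

For dense networks the answer has recently been found. In \cite{ALG19}, the authors leave open whether networks constrained in the spectral norm are universal Lipschitz approximators. Goujon \cite{Goujon26} and Murari, Furuya and Sch\"onlieb \cite{MFS26} prove that they are, even for vector-valued maps. These theorems concern a fixed finite dimension. Applied to a signal, they give a network that depends on its size, shares no weights, and ignores the order of time. In \cite{HR19}, the authors prove universality of causal convolutional networks on signals of any length, but they do not preserve a Lipschitz certificate. To our knowledge the question has remained open for certified convolutional networks, and also for certified recurrent models such as those of \cite{RWM24}.

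We settle it in both cases. For two-sided filters the answer is positive, on $\ZZ^d$ and on $\RR^d$, by a short reduction to the dense theorem. Our main results concern causal models, for which the answer is negative. Such a model must emit part of a signal's energy before it learns what will be asked next, and it must keep the rest in a Hilbert space. We show that this can waste the whole energy at every time step.

The loss can be computed exactly. A $1$-Lipschitz operator with memory $r$ can be approximated by a dense network on a sliding window, with certified bound $\sqrt{r+1}$. We prove that in the worst case no causal model with a quadratic storage function does better. If the output may be delayed by $\ell$ steps, the square of the worst-case bound lies between $1+\lfloor r/(\ell+1)\rfloor$ and $1+r/(\ell+1)$. These lower bounds use many input channels. For one channel we prove that the loss is still unbounded, but we do not determine its exact growth.

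Section 2 defines the networks and proves universality for two-sided filters. Section 3 characterizes the limits of causal networks and computes the price of causality. Section 4 gives examples, including a small operator for which the loss can be checked by hand.

\section{Certified Convolutional Network}

Let $G$ be $\ZZ^d$ with counting measure or $\RR^d$ with Lebesgue measure. A signal with $c$ channels is a function $x:G\to\RR^c$. We write $\abs{\cdot}$ for the Euclidean norm of a vector and for the measure of a set.

A \emph{convolution layer} is a map $x\mapsto g\ast x+b$, where $b$ is a constant vector and $g$ is a matrix of finite, compactly supported real measures on $G$. Its \emph{Bessel bound} is the least $B$ such that $\norm{g\ast x}_2^2\le B\norm{x}_2^2$ for all $x$. It equals $\sup_\omega\norm{\hat g(\omega)}_{\mathrm{op}}^2$. A \emph{network} $\Phi$ consists of convolution layers with Bessel bounds $B_1,\dots,B_M$, with a ReLU between consecutive layers. Its \emph{certified bound} is
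\begin{equation*}
\cert(\Phi) := (B_1B_2\cdots B_M)^{1/2} ~,
\end{equation*}
and $\norm{\Phi(x)-\Phi(x')}_2\le\cert(\Phi)\norm{x-x'}_2$ (see \cite{BSZ17,Szegedy13}). Width and depth are finite but unrestricted.

By a \emph{contraction} we mean a $1$-Lipschitz map $F:L^2(G;\RR^c)\to L^2(G;\RR^{c'})$ that commutes with the translations $T_z$, $z\in G$. Since $F(0)$ is a translation-invariant element of $L^2$, it is zero.

For $G=\ZZ^d$, let $\cX$ be the set of finitely supported signals with $\abs{x_t}\le1$ for all $t$. It contains bounded images of every size. We put
\begin{equation*}
\norm{F}_\cX := \sup_{x\in\cX}\,\sup_{t}\abs{F(x)_t} ~,
\end{equation*}
and a \emph{uniform limit} always means a limit in this seminorm. We also put
\begin{equation*}
\mu_F(R) := \sup\left\{\abs{F(x)_0-F(x')_0} : x,x'\in\cX,\ x=x' \text{ on } [-R,R]^d\right\} ~,
\end{equation*}
and call $F$ \emph{approximately local} if $\mu_F(R)\to0$ as $R\to\infty$. For such a contraction, $\norm{F}_\cX\le\mu_F(R)+(2R+1)^{d/2}$ is finite, so $\mu_F$ is bounded.

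We use the following theorem to construct networks. None of our lower bounds depends on it.

\begin{theorem}[\cite{Goujon26}; see also \cite{MFS26}]\label{thm:dense}
Every $1$-Lipschitz map between Euclidean spaces is a limit, uniformly on compact sets, of dense ReLU networks with arbitrary biases whose weight matrices all have spectral norm at most $1$.
\end{theorem}

Our first result says that the certificate excludes no target when the filters are two-sided.

\begin{theorem}\label{thm:twosided}
Let $F$ be a contraction.

(1) For every compact $\mathcal{K}\subset L^2(G;\RR^c)$ and $\epsilon>0$ there is a network $\Phi$ with $\cert(\Phi)\le1$ and $\norm{\Phi(x)-F(x)}_2\le\epsilon$ for all $x\in\mathcal{K}$.

(2) If $G=\ZZ^d$, then $F$ is a uniform limit of networks with certified bound at most $1$ if and only if $F$ is approximately local.
\end{theorem}

\begin{proof}
We begin with a lemma that will be used again in Section 3.

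\begin{lemma}\label{lem:replace}
Let $G=\ZZ^d$. Let $\Psi$ be a finite composition of pointwise $1$-Lipschitz maps and of convolution layers whose Bessel bounds have product at most $\gamma^2$. Then $\Psi$ is a uniform limit of networks with certified bound at most $\gamma$. If $d=1$ and the filters of $\Psi$ are supported in $\{0,1,2,\dots\}$, so are those of the networks.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:replace}]
Every factor of $\Psi$ is Lipschitz in the supremum norm. Hence, for inputs in $\cX$, all intermediate signals take values in fixed balls. Replace each pointwise map by a network from Theorem \ref{thm:dense} that is accurate to $\delta$ on a larger ball. For small $\delta$ the output changes by $O(\delta)$. A weight matrix applied pointwise is a filter supported at the origin, with Bessel bound at most $1$. Finally, merge adjacent affine layers. This does not increase the product of the Bessel bounds, and it preserves the support condition.
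\end{proof}

We return to the theorem. The construction averages over shifted windows, as in cycle spinning \cite{CD95}. Let $\Omega=[-N,N)^d\cap G$. Divide $\Omega$ into cells, which are single points if $G=\ZZ^d$ and cubes of side $1/N$ if $G=\RR^d$. Let $P$ be the orthogonal projection onto the signals that are supported in $\Omega$ and constant on cells, and put $P_z=T_zPT_{-z}$. We identify the range of $P$ with a Euclidean space, and use the same notation for $c$ and $c'$ channels.

The map $(Wx)(z)=PT_{-z}x$ is a convolution, and
\begin{equation*}
\norm{Wx}_2^2 \le \int_G\norm{1_{z+\Omega}\,x}_2^2\,dz = \abs{\Omega}\norm{x}_2^2 ~.
\end{equation*}
Therefore $\abs{\Omega}^{-1}W^*$ is a convolution with Bessel bound at most $\abs{\Omega}^{-1}$. The map $h(v)=PF(v)$ is $1$-Lipschitz on the range of $P$, and $h(0)=0$. Applying $h$ pointwise and using equivariance, we get
\begin{equation}\label{eq:spin}
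F_N(x) := \abs{\Omega}^{-1}W^*h(Wx) = \frac1{\abs{\Omega}}\int_G P_zF(P_zx)\,dz ~.
\end{equation}
The two Bessel bounds in $F_N$ have product at most $1$.

To prove (1), let $x$ have compact support. The integrand in (\ref{eq:spin}) has norm at most $\norm{x}_2$, and it vanishes for $z$ outside a set of measure $(1+o(1))\abs{\Omega}$ as $N\to\infty$. The cube $\norm{z}_\infty\le N-\sqrt N$ has measure $(1-o(1))\abs{\Omega}$. For each $y\in L^2$ we have $P_zy\to y$ uniformly over this cube: this is clear for continuous $y$ with compact support, and follows in general by density. Since
\begin{equation*}
\norm{P_zF(P_zx)-F(x)}_2 \le \norm{P_zx-x}_2+\norm{P_zF(x)-F(x)}_2 ~,
\end{equation*}
we conclude that $F_N(x)\to F(x)$.

Choose finitely many compactly supported signals that form an $\epsilon/4$-net for $\mathcal{K}$, and choose $N$ so that $F_N$ is within $\epsilon/4$ of $F$ on them. Replace $h$ by a network from Theorem \ref{thm:dense}, with its last bias adjusted so that it vanishes at $0$. For $x$ in the net, $Wx$ is bounded and compactly supported, so the replacement can be made to cost at most $\epsilon/4$ in $L^2$. The resulting network and $F$ are both $1$-Lipschitz, which gives (1).

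To prove (2), note that on $\ZZ^d$ the value $F_N(x)_t$ is the average of $F(1_{z+\Omega}\,x)_t$ over the windows $z+\Omega$ that contain $t$. All but a fraction $dR/N$ of them contain $t+[-R,R]^d$. Thus
\begin{equation*}
\norm{F_N-F}_\cX \le \mu_F(R)+\frac{2dR}{N}\norm{F}_\cX ~.
\end{equation*}
If $F$ is approximately local, this can be made arbitrarily small, and Lemma \ref{lem:replace} applies to $F_N$. Conversely, if $\norm{F-\Phi}_\cX\le\epsilon$, then $\mu_F(R)\le2\epsilon$ as soon as $[-R,R]^d$ contains the receptive field of $\Phi$.
\end{proof}

\begin{remark}
The filters $W$ and $W^*$ point in opposite directions, so no placement of the window makes both of them causal. The next section shows that no other construction avoids this difficulty.
\end{remark}

\section{Causal Filters}

\subsection{Approximation by causal networks}

From now on $G=\ZZ$. An operator $F$ is \emph{causal} if $F(x)_t$ depends only on $(x_s)_{s\le t}$. It has \emph{memory $r$} if $F(x)_t$ depends only on $x_{t-r},\dots,x_t$. A \emph{causal network} is one whose filters are all supported in $\{0,1,2,\dots\}$. When two inputs are being compared, $\Delta$ denotes the difference between the two values of a quantity.

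Let $\cX_+$ consist of the signals in $\cX$ that vanish for $t<0$. Let $\Psi$ map $\cX_+$ to output sequences. Following the theory of dissipative systems \cite{Willems72}, we say that $\Psi$ has a \emph{quadratic storage with gain $\gamma$} if there are real Hilbert spaces $\cH_t$ and maps $S_t:\cX_+\to\cH_t$, $t\ge-1$, with two properties. First, $S_t(x)$ depends only on $x_0,\dots,x_t$, so that $S_{-1}$ is constant. Second, for every pair of inputs in $\cX_+$ and every $t\ge0$,
\begin{equation}\label{eq:storage}
\norm{\Delta S_t}^2+\abs{\Delta\Psi_t}^2 \le \norm{\Delta S_{t-1}}^2+\gamma^2\abs{\Delta x_t}^2 ~.
\end{equation}
The state $S_t$ may be infinite-dimensional, and its update may be nonlinear and may vary with time.

\begin{theorem}\label{thm:closure}
Let $F$ be a causal, approximately local contraction and let $\gamma>0$. The following are equivalent.

(i) $F$ is a uniform limit of causal networks with certified bound at most $\gamma$.

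(ii) There are maps $\Psi_\nu$, each having a quadratic storage with gain $\gamma$, such that $\Psi_\nu(x)_t\to F(x)_t$ for all $x\in\cX_+$ and $t\ge0$.

(iii) $F$ has a quadratic storage with gain $\gamma$.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). We show that a causal network $\Phi$ has a quadratic storage with gain $\cert(\Phi)$. Let $g_m$ be the filter of its $m$-th layer. For $v$ vanishing at negative times, put
\begin{equation*}
Q_{m,t}(v) = B_m\sum_{s=0}^t\abs{v_s}^2-\sum_{s=0}^t\abs{(g_m\ast v)_s}^2 ~.
\end{equation*}
By causality this is a quadratic form in $v_0,\dots,v_t$. It is nonnegative, by the Bessel bound applied to $1_{[0,t]}v$. Let $u^m$ be the input of the $m$-th layer, with $u^1=x$ and $u^{M+1}=\Phi(x)$. For inputs in $\cX_+$, $\Delta u^m$ vanishes at negative times. Put $C_m=B_{m+1}\cdots B_M$ and
\begin{equation*}
V_t = \sum_{m=1}^M C_m\,Q_{m,t}(\Delta u^m) ~.
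\end{equation*}
Taking square roots of the forms, we can write $V_t=\norm{\Delta S_t}^2$, where $S_t$ is linear in the values $u^m_s$ with $0\le s\le t$. Since $\abs{\Delta u^{m+1}_t}\le\abs{(g_m\ast\Delta u^m)_t}$, we have
\begin{equation*}
\begin{aligned}
V_t-V_{t-1} ~\le~ & \sum_{m=1}^M\left(C_{m-1}\abs{\Delta u^m_t}^2-C_m\abs{\Delta u^{m+1}_t}^2\right) \\
~=~ & \cert(\Phi)^2\abs{\Delta x_t}^2-\abs{\Delta\Phi_t}^2 ~.
\end{aligned}
\end{equation*}

(ii)$\Rightarrow$(iii). Translate the states of $\Psi_\nu$ so that $S^\nu_t(0)=0$. Summing (\ref{eq:storage}) gives $\norm{S_t^\nu(x)}^2\le\gamma^2(t+1)$. By Tychonoff's theorem, along a subnet the kernels $\langle S^\nu_t(x),S^\nu_t(x')\rangle$ converge for all $t,x,x'$. Each limit is a positive semidefinite kernel on the prefixes $(x_0,\dots,x_t)$, hence the Gram kernel of a map $S_t$ into a Hilbert space. Inequality (\ref{eq:storage}) passes to the limit.

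(iii)$\Rightarrow$(i). Fix $N$ and $\delta>0$, and take $S_{-1}=0$. By (\ref{eq:storage}), for $0\le i<N$ the rule
\begin{equation*}
\Theta_i:\ \big(S_{i-1}(x),\gamma x_i\big)\mapsto\big(S_i(x),F(x)_i\big)
\end{equation*}
is well defined and $1$-Lipschitz. By Kirszbraun's theorem it has a $1$-Lipschitz extension to $\cH_{i-1}\oplus\RR^c$. The set $S_i(\cX_+)$ is a Lipschitz image of a compact set, so it lies within $\delta$ of a finite-dimensional subspace $E_i$. We take $E_{-1}=\{0\}$. Restrict $\Theta_i$ to $E_{i-1}\oplus\RR^c$ and project its first component onto $E_i$. When these modified maps are run in succession, each step adds at most $\delta$ to the error in the state. They therefore produce each $F(x)_i$ to within $N\delta$.

We arrange the maps in layers. The first layer writes $\gamma x_t$ into $N$ slots, numbered $0,\dots,N-1$, and has Bessel bound $\gamma^2N$. Stage $i$ first delays the state channels by one step, leaving the slots unchanged. This layer has Bessel bound $1$. It then applies the modified $\Theta_i$ pointwise to the state and slot $i$, and writes the output into slot $i$. The last layer averages the slots and has Bessel bound $1/N$. The product of the Bessel bounds is $\gamma^2$.

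At time $t$, the final value of slot $i$ is within $N\delta$ of $F(1_{[t-i,t]}\,x)_t$. By causality, the latter is within $\mu_F(i)$ of $F(x)_t$. The uniform error is thus at most $N\delta+N^{-1}\sum_{i<N}\mu_F(i)$. Choose $N$ large, then $\delta$ small, and apply Lemma \ref{lem:replace}.
\end{proof}

\begin{remark}\label{rem:models}
Condition (ii) covers much more than convolutional networks. The matrix inequalities that certify Lipschitz recurrent equilibrium networks \cite{RWM24} and stacks of causal convolutions \cite{PGA23} work by establishing (\ref{eq:storage}). The proof of (i)$\Rightarrow$(ii) also applies to stacks of stable linear state-space layers and pointwise $1$-Lipschitz maps. All the lower bounds below therefore hold for these models.
\end{remark}

\subsection{The price of causality}

For a causal, approximately local contraction $F$, let $\gamma(F)\in[0,\infty]$ be the infimum of the $\gamma$ for which the conditions of Theorem \ref{thm:closure} hold. Let $(Dx)_t=x_{t-1}$, so that approximating $D^\ell F$ means computing $F$ with a delay of $\ell$ steps. We define
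\begin{equation*}
\Gamma_c(r,\ell) := \sup_F\gamma(D^\ell F) ~, \qquad \Gamma(r,\ell) := \sup_{c\ge1}\Gamma_c(r,\ell) ~,
\end{equation*}
where $F$ ranges over the contractions with memory $r$ and $c$ input channels. The following is our main result.

\begin{theorem}\label{thm:price}
For all integers $r,\ell\ge0$,
\begin{equation*}
1+\left\lfloor\frac r{\ell+1}\right\rfloor ~\le~ \Gamma(r,\ell)^2 ~\le~ 1+\frac r{\ell+1} ~.
\end{equation*}
In particular $\Gamma(r,0)=\sqrt{r+1}$. The lower bound holds already for operators with one output channel.
\end{theorem}

The lower bound comes from an operator that stores a vector $\xi$ and then answers $k$ queries about it. Fix $k\ge1$ and a power of two $K\ge2$. For $1\le j\le k$, set
\begin{equation*}
n=K^{k-1} ~,\qquad n_j=K^{k-j} ~,\qquad a_1=1 ~,\qquad a_{j+1}=2n_ja_j ~.
\end{equation*}
A \emph{query of round $j$} is a pair $q_j=(I_j,\theta_j)$, where $I_j\subset\{1,\dots,n\}$ has $n_j$ elements and $\theta_j\in\{0,\dots,2a_j-1\}^n$. Its answer at $\xi\in\RR^n$ is
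\begin{equation}\label{eq:answer}
y_j(\xi;q_j) = \frac1{\sqrt{n_j}}\sum_{i\in I_j}\dist\big(\xi_i-\theta_{j,i},\,2a_j\ZZ\big) ~.
\end{equation}

We need three lemmas. Lemma \ref{lem:bessel} shows that, for large $K$, all the answers together use about one unit of energy. Lemma \ref{lem:game} shows that a Hilbert-valued state spends one unit on each answer. Lemma \ref{lem:operator} turns the queries into a translation-equivariant operator.

\begin{lemma}\label{lem:bessel}
For any fixed queries, the map $\xi\mapsto(y_1,\dots,y_k)$ is $L_K$-Lipschitz, where
\begin{equation*}
L_K^2 = \frac{\sqrt K+1}{\sqrt K-1} ~.
\end{equation*}
\end{lemma}

\begin{proof}
Let $u_j=n_j^{-1/2}1_{I_j}$, and let $v$ have coordinates $\abs{\Delta\xi_i}$. Then $\abs{\Delta y_j}\le\langle u_j,v\rangle$. Moreover,
\begin{equation*}
0\le\langle u_j,u_l\rangle \le \frac{\min(n_j,n_l)}{\sqrt{n_jn_l}} = K^{-\abs{j-l}/2} ~.
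\end{equation*}
The Gram matrix of the $u_j$ has row sums at most $1+2\sum_{i\ge1}K^{-i/2}=L_K^2$, so its norm is at most $L_K^2$. Hence $\sum_j\langle u_j,v\rangle^2\le L_K^2\abs{v}^2$.
\end{proof}

The next proof uses Enflo's quadrilateral inequality \cite{Enflo69}, together with an average over translations as in \cite{AMM85}. The choice of nested sets resembles the adversary for online load balancing in \cite{ANR95}.

\begin{lemma}\label{lem:game}
For every $\eta>0$ there is a finite set $Z\subset\ZZ^n$, depending only on $K,k,\eta$, with the following property. Let $s_0(\xi)=\gamma\xi$. For $1\le j\le k$, let $s_j(\xi;q_1,\dots,q_j)$ take values in a Hilbert space. Suppose that for all queries, all pairs $\xi,\xi'\in Z$ and all $1\le j\le k$,
\begin{equation}\label{eq:pay}
\norm{\Delta s_j}^2+\abs{\Delta y_j}^2 \le \norm{\Delta s_{j-1}}^2 ~,
\end{equation}
where the same queries are used for $\xi$ and $\xi'$. Then $(1+\eta)\gamma^2\ge k$.
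\end{lemma}

\begin{proof}
Let $X$ be uniform on $\{1,\dots,R\}^n$. All points used below are within distance $R_0$ of $X$, for an integer $R_0$ depending only on $K$ and $k$. We take $Z=\{1-R_0,\dots,R+R_0\}^n$. The symbol $\mathcal{E}$ denotes any quantity of absolute value at most $C\gamma^2/R$, with $C$ depending only on $K$ and $k$.

We use the offsets $\theta_j=X\bmod 2a_j$. The sets $I_1\supset I_2\supset\cdots$ will be chosen one at a time. They may depend on the maps $s_j$, but not on $X$. Once $I_1,\dots,I_j$ are chosen, write $s_j[\xi]=s_j(\xi;q_1,\dots,q_j)$ and
\begin{equation*}
\psi_j(v) = \EE\norm{s_j[X+v]-s_j[X]}^2 ~.
\end{equation*}
By (\ref{eq:pay}), the quantity inside the expectation is at most $\gamma^2\abs{v}^2$.

Put $\Lambda_0=\ZZ^n$ and $\Lambda_j=2a_j\ZZ^n$ for $j\ge1$. These lattices are nested. Replacing $X$ by $X+u$ with $u\in\Lambda_j$ leaves $q_1,\dots,q_j$ unchanged, and changes the law of $X$ by at most $\norm{u}_1/R$ in total variation. Therefore
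\begin{equation}\label{eq:stationary}
\EE\norm{s_j[X+u+v]-s_j[X+u]}^2 = \psi_j(v)+\mathcal{E} \qquad (u\in\Lambda_j) ~.
\end{equation}

For a quadrilateral $p_1p_2p_3p_4$ in a Hilbert space, the sum of the squared sides exceeds the sum of the squared diagonals by $\norm{p_1-p_2+p_3-p_4}^2\ge0$. Apply this to the images of $X$, $X+u$, $X+u+v$, $X+v$. By (\ref{eq:stationary}), for $u,v\in\Lambda_j$,
\begin{equation}\label{eq:parallelogram}
\psi_j(u+v)+\psi_j(u-v) \le 2\psi_j(u)+2\psi_j(v)+\mathcal{E} ~.
\end{equation}
Define the Hadamard matrices by $H_1=(1)$ and $H_{2N}=\left(\begin{smallmatrix}H_N&H_N\\H_N&-H_N\end{smallmatrix}\right)$. They are symmetric, have entries $\pm1$, and satisfy $H_N^2=N\,\mathrm{Id}$. Induction on the powers of two, using (\ref{eq:parallelogram}) at each doubling, gives for $v_1,\dots,v_N\in\Lambda_j$ that
\begin{equation}\label{eq:hadamard}
\sum_{\beta=1}^N\psi_j\Big(\sum_{i=1}^N(H_N)_{\beta i}\,v_i\Big) \le N\sum_{i=1}^N\psi_j(v_i)+\mathcal{E} ~.
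\end{equation}

Let $e_i$ be the standard basis vectors. We follow the quantity
\begin{equation*}
\tau_j = \frac1{n_ja_j^2}\sum_{i\in I_j}\psi_{j-1}(a_je_i) ~.
\end{equation*}
We have $I_1=\{1,\dots,n\}$ and $\tau_1=\gamma^2$. Suppose $I_1,\dots,I_j$ have been chosen, and abbreviate $N=n_j$, $a=a_j$. Let $w_1,\dots,w_N\in\ZZ^n$ be the rows of $H_N$, placed on the coordinates in $I_j$ and extended by zero. Since $ae_i\in\Lambda_{j-1}$, (\ref{eq:hadamard}) gives
\begin{equation}\label{eq:step1}
\sum_{\beta=1}^N\psi_{j-1}(aw_\beta) \le N^2a^2\tau_j+\mathcal{E} ~.
\end{equation}

By (\ref{eq:answer}) and the choice of $\theta_j$, the answer $y_j$ takes the values $0$, $a\sqrt N$, $0$ at the points $X$, $X+aw_\beta$, $X+2aw_\beta$. We use the triangle inequality, then (\ref{eq:pay}), then (\ref{eq:stationary}) for $s_{j-1}$ with $u=aw_\beta$. This gives
\begin{equation}\label{eq:step2}
\begin{aligned}
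\psi_j(2aw_\beta) ~\le~ & 2\sum_{m=0}^1\EE\norm{s_j[X+(m+1)aw_\beta]-s_j[X+maw_\beta]}^2 \\
~\le~ & 4\psi_{j-1}(aw_\beta)-4a^2N+\mathcal{E} ~.
\end{aligned}
\end{equation}

Now apply (\ref{eq:hadamard}) to the vectors $2aw_\beta\in\Lambda_j$. Their Hadamard combinations are the vectors $2aNe_i=a_{j+1}e_i$, $i\in I_j$. With (\ref{eq:step1}) and (\ref{eq:step2}) we obtain
\begin{equation*}
\sum_{i\in I_j}\psi_j(a_{j+1}e_i) \le N\sum_{\beta=1}^N\psi_j(2aw_\beta)+\mathcal{E} \le 4N^3a^2(\tau_j-1)+\mathcal{E} ~.
\end{equation*}
Since $a_{j+1}^2=4N^2a^2$, this reads
\begin{equation}\label{eq:step3}
\frac1{n_ja_{j+1}^2}\sum_{i\in I_j}\psi_j(a_{j+1}e_i) \le \tau_j-1+\mathcal{E} ~.
\end{equation}

If $j<k$, let $I_{j+1}$ consist of the $n_{j+1}$ indices in $I_j$ with the smallest terms in this sum. Then $\tau_{j+1}\le\tau_j-1+\mathcal{E}$. For $j=k$, we use only that the left side of (\ref{eq:step3}) is nonnegative. Adding the $k$ inequalities gives $k\le\gamma^2(1+C/R)$. It remains to take $R\ge C/\eta$.
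\end{proof}

\begin{lemma}\label{lem:operator}
Let $c,p\ge1$ be integers, let $\eta>0$, and let $J\subset(0,1)$ be an open interval. There is a contraction $F$ with $c$ input channels, one output channel, and memory
\begin{equation*}
r_0=\lceil K^{k-1}/c\rceil-1+(k-1)p
\end{equation*}
that has the following properties.

(1) $\abs{F(x)_t}\le1$ for all $x$ and $t$. Also, $F(x)=0$ if no sample of $x$ has its first coordinate in $J$.

(2) Let $0\le\ell<p$. Suppose $\Psi$ agrees with $D^\ell F$ on the signals in $\cX_+$ whose nonzero samples all have first coordinate in $J$. If $\Psi$ has a quadratic storage with gain $\gamma$, then $\gamma^2\ge k/\big((1+\eta)^2L_K^2\big)$.
\end{lemma}

\begin{proof}
We encode the vector and the queries in a frame with positions $0,\dots,r_0$. Put $t_j=\lceil n/c\rceil-1+(j-1)p$, so that $t_k=r_0$. Let $A_0,\dots,A_{r_0}$ be disjoint finite alphabets, where $A_{t_j}$ is the set of queries of round $j$ and every other $A_i$ has one letter. Assign distinct points $z_\alpha\in J\times\{0\}^{c-1}$ to the letters $\alpha$. Choose Lipschitz functions $\pi_\alpha:\RR^c\to[0,1]$, equal to $1$ near $z_\alpha$, with disjoint supports contained in $J\times\RR^{c-1}$.

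Let $\kappa>0$ be small. Given a starting time $s$ and a word $\alpha=(\alpha_0,\alpha_1,\dots)$, let $\xi(x,s,\alpha)$ consist of the first $n$ coordinates of
\begin{equation*}
\kappa^{-1}\big(x_s-z_{\alpha_0},\ \dots,\ x_{s+t_1}-z_{\alpha_{t_1}}\big) ~.
\end{equation*}
For two signals $u$ and $x$, define
\begin{equation*}
Y(u,x)_t = \kappa\sum_{j=1}^k\ \sum_{\alpha\in A_0\times\cdots\times A_{t_j}}\Big(\prod_{i=0}^{t_j}\pi_{\alpha_i}(u_{t-t_j+i})\Big)\,y_j\big(\xi(x,t-t_j,\alpha);\alpha_{t_j}\big) ~.
\end{equation*}

First fix $u$. At each time $t$, at most one letter $\alpha$ has $\pi_\alpha(u_t)\ne0$. If this letter lies in $A_i$, we assign $t$ to the frame that starts at $t-i$. A term of $Y(u,x)_t$ has nonzero weight only if all the times $t-t_j,\dots,t$ are assigned to the frame starting at $t-t_j$. Hence there is at most one such term for each $t$, and different frames read disjoint sets of samples of $x$. Within a frame, the outputs are values $\kappa y_j$ at a common $\xi$, multiplied by fixed weights in $[0,1]$, and each $j$ occurs at most once. By Lemma \ref{lem:bessel}, the map $x\mapsto Y(u,x)$ is $L_K$-Lipschitz in $\ell^2$.

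Next fix $x$. The answers are bounded and the $\pi_\alpha$ are Lipschitz, so
\begin{equation*}
\abs{Y(u,x)_t-Y(u',x)_t} \le C\kappa\sum_{i=0}^{r_0}\abs{u_{t-i}-u'_{t-i}} ~,
\end{equation*}
with $C$ independent of $x$ and $\kappa$. Put $L=L_K+C(r_0+1)\kappa$ and $F(x)=Y(x,x)/L$. Then $F$ is a contraction with memory $r_0$. For small $\kappa$, property (1) holds and $L^2\le(1+\eta)L_K^2$.

To prove (2), take $Z$ from Lemma \ref{lem:game}. Let $\xi\in Z$, and let $\alpha\in A_0\times\cdots\times A_{r_0}$ be the word determined by queries $q_1,\dots,q_k$. Start from the signal equal to $z_{\alpha_i}$ at times $0\le i\le r_0$ and to zero elsewhere. Add $\kappa\xi$ to its first $n$ scalar entries, counted from time $0$, and call the result $x$. There are finitely many such signals. For small $\kappa$ they all lie in $\cX_+$ and satisfy $\pi_{\alpha_i}(x_i)=1$. Thus
\begin{equation*}
\Psi(x)_{t_j+\ell}=F(x)_{t_j}=\frac\kappa L\,y_j(\xi;q_j) ~.
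\end{equation*}
Since $\ell<p$, the vector $s_j=(L/\kappa)S_{t_j+\ell}(x)$ depends only on $\xi$ and $q_1,\dots,q_j$.

Two of these signals with the same queries differ only at times up to $t_1$, and their $\ell^2$ distance is $\kappa\abs{\Delta\xi}$. Sum (\ref{eq:storage}) over $0\le t\le t_1+\ell$ for $j=1$, and over $t_{j-1}+\ell<t\le t_j+\ell$ for $j\ge2$. This gives (\ref{eq:pay}) with $s_0(\xi)=L\gamma\xi$. Lemma \ref{lem:game} yields $(1+\eta)L^2\gamma^2\ge k$, and (2) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:price}]
For the lower bound, apply Lemma \ref{lem:operator} with $p=\ell+1$, $k=1+\lfloor r/p\rfloor$ and $c=K^{k-1}$. Then $r_0=(k-1)p\le r$, so
\begin{equation*}
\Gamma(r,\ell)^2 \ge \frac{k}{(1+\eta)^2L_K^2} ~.
\end{equation*}
Let $\eta\to0$ and $K\to\infty$.

For the upper bound, let $F$ be a contraction with memory $r$. The map
\begin{equation*}
h:\ (x_{t-\ell-r},\dots,x_t)\mapsto\big(F(x)_{t-\ell},\dots,F(x)_t\big)
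\end{equation*}
is well defined and does not depend on $t$. It is $1$-Lipschitz, as one sees by extending its argument by zero. The causal layer that stacks the $r+\ell+1$ latest samples has Bessel bound $r+\ell+1$. Apply $h$ pointwise to its output. Then delay the component $F(x)_{t-i}$ by $\ell-i$ steps and average over $0\le i\le\ell$. This last layer is causal and has Bessel bound $1/(\ell+1)$. The composition equals $D^\ell F$, and Lemma \ref{lem:replace} gives $\gamma(D^\ell F)^2\le(r+\ell+1)/(\ell+1)$.
\end{proof}

\subsection{Scalar signals}

The loss does not require many channels. It also cannot be removed by relaxing the certified bound by any fixed factor.

\begin{theorem}\label{thm:scalar}
(1) For $r\ge4$ we have $\Gamma_1(r,0)^2\ge\frac13\lfloor\log_4r\rfloor$.

(2) There is a causal, approximately local contraction $F:\ell^2(\ZZ;\RR)\to\ell^2(\ZZ;\RR)$ such that $\gamma(D^\ell F)=\infty$ for every $\ell\ge0$.
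\end{theorem}

\begin{proof}
We use Lemma \ref{lem:operator} with $c=1$ and $K=4$, so that $L_K^2=3$. For (1), take $p=1$ and $k=\lfloor\log_4r\rfloor$. Then $r_0=4^{k-1}+k-2\le r$, and we let $\eta\to0$.

For (2), choose disjoint open intervals $J_\nu\subset(0,1)$, $\nu\ge1$. Let $F_\nu$ be the operator of the lemma for $J=J_\nu$, $p=\nu$, $k=4^{\nu+1}\nu^2$ and $(1+\eta)^2=4/3$. Put
\begin{equation*}
F=\sum_{\nu\ge1}2^{-\nu}F_\nu ~.
\end{equation*}
This is a causal contraction. The series converges uniformly and its terms have finite memory, so $F$ is approximately local. On signals with values in $J_\nu\cup\{0\}$ we have $2^\nu F=F_\nu$.

Suppose $D^\ell F$ has a quadratic storage with gain $\gamma$. For $\nu>\ell$, property (2) of the lemma applies to $\Psi=2^\nu D^\ell F$, which has gain $2^\nu\gamma$. It gives $4^\nu\gamma^2\ge k/4=4^\nu\nu^2$. Thus $\gamma\ge\nu$ for all $\nu>\ell$, which is impossible.
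\end{proof}

\begin{remark}
By Theorem \ref{thm:twosided}, the operator in (2) is a uniform limit of two-sided networks with certified bound $1$. The failure is therefore due to causality of the layers.
\end{remark}

\begin{remark}
Two quantities are not determined here. For one channel, our bounds on $\Gamma_1(r,0)^2$ are of order $\log r$ and $r$. When $\ell+1$ does not divide $r$, the bounds on $\Gamma(r,\ell)^2$ differ by a number less than $1$. Our theorems also concern arbitrarily accurate approximation, and the accuracy at which the lower bounds take effect is very fine for large $k$.
\end{remark}

\section{Examples of the certified bound}

We first list operators for which the certificate costs nothing. We then give a small operator for which it does cost something, at an explicit accuracy.

\subsection{Denoisers and linear filters}

The proximal map of a proper, convex, lower semicontinuous, translation-invariant functional on $L^2(G)$ is a contraction. Total variation denoising is an example. By Theorem \ref{thm:twosided}, every such denoiser can be approximated on compact sets by convolutional networks with certified bound $1$.

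Next let $F(x)=g\ast x$ for a causal filter $g\in\ell^1(\ZZ)$ with $\norm{\hat g}_\infty=1$. The quantity
\begin{equation*}
\sum_{s=0}^t\left(\abs{\Delta x_s}^2-\abs{\Delta F_s}^2\right)
\end{equation*}
is a nonnegative quadratic form in $\Delta x_0,\dots,\Delta x_t$. It defines a quadratic storage with gain $1$, so $\gamma(F)=1$. This is the classical situation of \cite{Willems72}. For a nonlinear causal contraction the same quantity is still nonnegative, but it need not be a squared Hilbert distance.

\subsection{A switch with memory one}

Let $x_t=(a_t,b_t,u_t)\in\RR^3$ and $\kappa=1/10$. Let $\chi$ clip a number to $[-\kappa,\kappa]$, and let $\pi(u)$ be $u+\frac12$ clipped to $[0,1]$. Define
\begin{equation*}
F(x)_t=\left(\frac{\abs{a_t}-\abs{b_t}}2,\ \ \sqrt{\frac23}\,\Big(\pi(u_t)\chi(a_{t-1})+\big(1-\pi(u_t)\big)\chi(b_{t-1})\Big)\right) ~.
\end{equation*}
This operator compares two magnitudes, and one step later it recalls either of the two numbers on request.

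\emph{Two-sided networks.} For real $A$ and $B$,
\begin{equation*}
A^2+B^2-\tfrac14(A+B)^2-\tfrac23A^2=\tfrac1{12}(A-3B)^2\ge0 ~.
\end{equation*}
Take for $A$ the larger and for $B$ the smaller of $\abs{\Delta a_t}$ and $\abs{\Delta b_t}$, and sum over $t$. This shows that $F$ is $1$-Lipschitz in $(a,b)$ for fixed $u$. For fixed $(a,b)$ it is $2\kappa\sqrt{2/3}$-Lipschitz in $u$. Its Lipschitz constant is therefore at most $(1+8\kappa^2/3)^{1/2}<1.014$. After rescaling, Theorem \ref{thm:twosided} shows that $F$ is a uniform limit of networks with certified bound $1.014$.

\emph{Causal models.} Suppose $\Psi$ has a quadratic storage with gain $\gamma$, and $\abs{\Psi(x)_t-F(x)_t}\le\epsilon\le\kappa/2$ on $\cX_+$. Take $u_0=0$, and let $(a_0,b_0)$ range over the vertices $(\pm\kappa,0)$, $(0,\pm\kappa)$ of a square. Along each side the first output changes by $\kappa$, so (\ref{eq:storage}) at time $0$ gives
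\begin{equation*}
\norm{\Delta S_0}^2\le2\gamma^2\kappa^2-(\kappa-2\epsilon)^2 ~.
\end{equation*}
For each diagonal, one of the continuations $x_1=(0,0,\pm\frac12)$ recalls the coordinate in which its ends differ. Then (\ref{eq:storage}) at time $1$ gives
\begin{equation*}
\norm{\Delta S_0}\ge2\kappa\sqrt{2/3}-2\epsilon ~.
\end{equation*}
The quadrilateral inequality now yields
\begin{equation*}
\gamma^2\ge\Big(\sqrt{\tfrac23}-\frac\epsilon\kappa\Big)^2+\frac12\Big(1-\frac{2\epsilon}\kappa\Big)^2 ~.
\end{equation*}
An accuracy of $\epsilon=10^{-3}$ already forces $\gamma>1.06$. As $\epsilon\to0$ the bound tends to $\sqrt{7/6}>1.08$. Eight input sequences of length two thus separate two-sided networks from all causal models with a quadratic storage.

\end{document}
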